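# A Short Proof of the Minimax Efficiency of Local Linear Regression

Claude

*Autonomous unpublished manuscript*

Fan (1992) showed that the local linear smoother, with the Epanechnikov kernel and a suitable bandwidth, is asymptotically minimax among linear smoothers. The criterion is the conditional mean squared error at a point, maximized over regression functions whose Taylor remainder at that point obeys a quadratic bound. This article gives a short, self-contained proof, with the exact constant, for a design density and a variance function that are positive and continuous at the point. One algebraic identity supplies both the lower bound for all linear smoothers and the matching upper bound for the local linear smoother. No expansion of bias or variance is needed, and the only limit theorem is Chebyshev's inequality for the three sums that define the estimator.

KEY WORDS: Cauchy–Schwarz inequality; Epanechnikov kernel; Finite sample bound; Linear minimax risk; Local linear smoother.

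## 1. INTRODUCTION

Suppose that independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair $(X,Y)$ are observed, and that $m(x)=E(Y\mid X=x)$ is to be estimated at a given point $x$. Write $f_X$ for the density of $X$ and $\sigma^2(\cdot)$ for the conditional variance of $Y$. Kernel, spline, and series estimators are all linear in the responses. The main result of Fan (1992, thm. 3) is that, over a second-order smoothness class, no linear estimator has asymptotically smaller maximum risk than a properly tuned local linear fit. See Fan (1993), Cheng, Fan, and Marron (1997), and Fan, Gasser, Gijbels, Brockmann, and Engel (1997) for further developments.

The original proof has two separate halves (see Table 1). The lower bound combines a minimization lemma with a least favorable function, whose height is tuned and whose sum of squares is approximated. The upper bound rests on an expansion of the mean squared error (MSE) that must hold uniformly over the class. That expansion is stated without proof in Fan (1992); an unconditional version is derived in Fan (1993).

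A second approach optimizes the weights directly for the observed design (Legostaeva and Shiryaev 1971; Roll, Nazin, and Ljung 2005; Sacks and Ylvisaker 1978). It starts from the exact formula for the maximum risk that we reprove as Lemma 1. The optimal weights involve implicitly defined constants, however, and the local linear smoother still needs its own analysis. Armstrong and Kolesár (2018, sec. 3) give such an analysis, expanding the maximum bias and the variance in terms of the equivalent kernel.

*Table 1. Ingredients of Three Approaches*

| Approach | Bound for all linear smoothers | Risk of the local linear smoother |
|---|---|---|
| Fan (1992) | Minimization lemma, tuned test function, and a limit for its sum of squares | Uniform MSE expansion |
| Optimal weights | Risk formula and a constrained minimization with implicit solution | Bias and variance expansions |
| This article | Risk formula, identity (4.2), and Cauchy–Schwarz | The same formula and identity, with the bound (2.3) |

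Can one calculation serve for both halves? The closest precedent for ours is a consequence of the work of Sacks and Ylvisaker stated by Jin, Grama, and Liu (2011, thm. 1). For $d_j\ge0$, not all zero, the probability vector minimizing $(\sum w_jd_j)^2+\sigma^2\sum w_j^2$ is proportional to $(t-d_j)_+$, where $t$ solves

$$\sum_j d_j(t-d_j)_+=\sigma^2. \tag{1.1}$$

For quadratic $d_j$, this is a discrete form of the optimality of the parabolic kernel (Epanechnikov 1969; Hodges and Lehmann 1956).

The risk formula and the shape of the optimal weights are thus known. Our simplification comes from two further steps. First, we do not solve (1.1). We fix the bandwidth and use the left side of (1.1) as a reference noise level, at which the optimality of the kernel weights reduces to a one-line identity. Second, we bound each local linear weight by the corresponding normalized kernel weight, up to a common factor. The same identity then bounds the risk of the local linear smoother, with bias and variance treated together. Sums of squared kernel values never have to be approximated, and no bandwidth or test function has to be optimized.

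Section 2 gives the bound on the weights, and Section 3 gives the risk formula. Section 4 presents the identity and the theorems, whose proofs are completed in the Appendix. None of the results cited above is used in the proofs.

## 2. LOCAL LINEAR WEIGHTS

For a bandwidth $h>0$, put

$$u_j=\frac{X_j-x}{h},\qquad k_j=(1-u_j^2)_+,\qquad S_l=\sum_j k_ju_j^l\quad(l=0,1,2).$$

Let $J=\{j:|u_j|<1\}$ index the points in the window. Sums run over $1,\ldots,n$ unless indicated otherwise.

The local linear smoother with kernel $K_0(u)=\frac34(1-u^2)_+$ is the fitted intercept when $\sum k_j(Y_j-a-bu_j)^2$ is minimized. That is,

$$\hat m_0(x)=\sum_j W_j^0Y_j,\qquad W_j^0=\frac{k_j(S_2-u_jS_1)}{S_0S_2-S_1^2}. \tag{2.1}$$

If the denominator vanishes, we set $W^0=0$.

Suppose that $|S_1|<S_2$, and let $\delta=|S_1|/S_2$. Because $S_2\le S_0$, the denominator in (2.1) is at least $S_0S_2(1-\delta^2)>0$. Summation gives

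$$\sum_j W_j^0=1,\qquad \sum_j W_j^0u_j=0. \tag{2.2}$$

Because $k_j=0$ outside $J$, the numerator is at most $k_jS_2(1+\delta)$ in absolute value. Hence

$$|W_j^0|\le\frac{k_j}{(1-\delta)S_0}. \tag{2.3}$$

Nothing about the estimator is needed beyond (2.2) and (2.3).

## 3. MAXIMUM RISK

Fix $x$, a constant $C>0$, the density $f_X$, and a variance function with $0<\sigma^2(\cdot)<\infty$. Let $\mathcal C_2$ consist of the joint densities that have this marginal and this conditional variance, and whose regression function has a bounded, continuous second derivative and satisfies

$$|m(y)-m(x)-m'(x)(y-x)|\le\frac C2(y-x)^2\quad\text{for all }y. \tag{3.1}$$

This is the class (3.3) of Fan (1992), with the leading $m''(y)$ there read as $m(y)$. Every such $m$ occurs in the class: take $Y=m(X)+\sigma(X)\varepsilon$ with an independent standard normal $\varepsilon$.

*Definition 1.* A linear smoother is an estimator $\sum W_jY_j$ whose weight vector $W$ depends on the data only through $X_1,\ldots,X_n$. Its maximum risk and the linear minimax risk are

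$$R(W)=\sup_{\mathcal C_2}E\Big[\Big(\sum_j W_jY_j-m(x)\Big)^2\,\Big|\,X_1,\ldots,X_n\Big],\qquad R_L(n,\mathcal C_2)=\inf_W R(W).$$

*Lemma 1.* Let the $X_j$ be distinct, and put $B=Ch^2/2$. If $\sum W_j=1$ and $\sum W_ju_j=0$, then

$$R(W)=B^2\Big(\sum_j|W_j|u_j^2\Big)^2+\sum_jW_j^2\sigma^2(X_j). \tag{3.2}$$

Otherwise, $R(W)=\infty$.

*Proof.* The last sum in (3.2) is the conditional variance, whatever $m$ may be. By (3.1), the conditional bias is

$$m(x)\Big(\sum_j W_j-1\Big)+hm'(x)\sum_j W_ju_j+\sum_j W_je_j,\qquad |e_j|\le Bu_j^2,$$

where $e_j$ is the Taylor remainder at $X_j$. The last term is at most $B\sum|W_j|u_j^2$ in absolute value.

Using disjoint bumps, choose a smooth, compactly supported $g$ with $|g|\le1$ and $g(X_j)=\operatorname{sgn}W_j$. The regression function

$$m(y)=a+b(y-x)+\frac C2(y-x)^2g(y)$$

is allowed in $\mathcal C_2$. It makes the last term equal to $B\sum|W_j|u_j^2$, while $m(x)=a$ and $m'(x)=b$ remain arbitrary. Both assertions follow. ∎

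*Remark 1.* The bound on the bias uses only (3.1), and it is attained by an infinitely differentiable function that is linear outside a compact set. All of our results therefore hold whether or not the requirement on $m''$ is included in the definition of $\mathcal C_2$.

## 4. LINEAR MINIMAX RISK

For $p,q\in\mathbb R^n$, define the positive semidefinite symmetric form

$$\langle p,q\rangle=\Big(\sum_jp_ju_j^2\Big)\Big(\sum_jq_ju_j^2\Big)+S_2\sum_{j\in J}p_jq_j. \tag{4.1}$$

When $p_j=|W_j|$, the quantity $B^2\langle p,p\rangle$ is (3.2) with the variances replaced by $B^2S_2$ inside the window and by 0 outside it.

The vector $k=(k_1,\ldots,k_n)$ vanishes outside $J$ and has $\sum k_ju_j^2=S_2$. Thus, for every $p$,

$$\langle p,k\rangle=S_2\sum_jp_j(u_j^2+k_j)=S_2\sum_jp_j\max(1,u_j^2). \tag{4.2}$$

In particular,

$$\langle k,k\rangle=S_0S_2. \tag{4.3}$$

Identity (4.2) yields both sides of the following deterministic inequality.

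*Theorem 1.* Let $h>0$, let the $X_j$ be distinct, and suppose that $|S_1|<S_2$. Denote by $\rho_-$ and $\rho_+$ the smallest and largest elements of

$$\{1\}\cup\Big\{\frac{\sigma^2(X_j)}{B^2S_2}:j\in J\Big\}.$$

Then, with $B=Ch^2/2$ and $\delta=|S_1|/S_2$,

$$\rho_-\,\frac{B^2S_2}{S_0}\;\le\;R_L(n,\mathcal C_2)\;\le\;R(W^0)\;\le\;\frac{\rho_+}{(1-\delta)^2}\,\frac{B^2S_2}{S_0}. \tag{4.4}$$

The two ends of (4.4) are close when the design is nearly balanced about $x$ and $B^2S_2$ is near the variances in the window. The second requirement identifies the bandwidth, and we obtain Fan's theorem.

*Theorem 2* (Fan 1992, thm. 3). Suppose that $f_X$ and $\sigma^2$ are positive and continuous at $x$. Then

$$R_L(n,\mathcal C_2)=\frac34\,15^{-1/5}\left(\frac{\sqrt C\,\sigma^2(x)}{nf_X(x)}\right)^{4/5}(1+o_P(1)). \tag{4.5}$$

Moreover, the smoother (2.1) with bandwidth

$$h=\left(\frac{15\sigma^2(x)}{f_X(x)C^2n}\right)^{1/5} \tag{4.6}$$

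attains this risk, in the sense that $R(W^0)/R_L(n,\mathcal C_2)\to1$ in probability.

*Remark 2.* The original statement also imposes global continuity and boundedness conditions on $f_X$ and $\sigma^2$. These are unnecessary here, because the two ends of (4.4) involve only the points in the window. Like the original, Theorem 2 does not cover a boundary point at which $f_X$ jumps.

*Remark 3.* Fan measures the efficiency of a linear smoother by $(R_L/R(W))^{5/4}$. For any sample size and any design satisfying the hypotheses of Theorem 1, the efficiency of (2.1) is at least $\{(1-\delta)^2\rho_-/\rho_+\}^{5/4}$.

## APPENDIX: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Take any $W$ with $R(W)<\infty$, and put $p_j=|W_j|$. Lemma 1 gives $\sum p_j\ge\sum W_j=1$, so $\langle p,k\rangle\ge S_2$ by (4.2). Drop the variance terms with $j\notin J$ from (3.2). The Cauchy–Schwarz inequality and (4.3) then give

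$$R(W)\ \ge\ \rho_-B^2\langle p,p\rangle\ \ge\ \rho_-B^2\frac{\langle p,k\rangle^2}{\langle k,k\rangle}\ \ge\ \rho_-\frac{B^2S_2}{S_0}. \tag{A.1}$$

Now put $p_j=|W_j^0|$, which vanishes outside $J$. By (2.2), formula (3.2) applies to $W^0$. The form (4.1) has nonnegative coefficients, so (2.3) and (4.3) give

$$R(W^0)\ \le\ \rho_+B^2\langle p,p\rangle\ \le\ \rho_+B^2\frac{\langle k,k\rangle}{(1-\delta)^2S_0^2}\ =\ \frac{\rho_+}{(1-\delta)^2}\,\frac{B^2S_2}{S_0}. \tag{A.2}$$

The middle inequality of (4.4) holds by the definition of $R_L$. ∎

*Proof of Theorem 2.* The $X_j$ are almost surely distinct. With $h$ as in (4.6), we have $h\to0$ and $nh\to\infty$. Each summand of $S_l$ is at most 1 in absolute value and vanishes outside the window. Hence

$$E\,\frac{S_l}{nh}=\int_{-1}^1u^l(1-u^2)f_X(x+hu)\,du,\qquad \operatorname{var}\frac{S_l}{nh}\le\frac{P(|X-x|<h)}{nh^2}=O\Big(\frac1{nh}\Big).$$

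By Chebyshev's inequality and the continuity of $f_X$ at $x$,

$$\frac{(S_0,S_1,S_2)}{nhf_X(x)}\ \xrightarrow{P}\ \Big(\frac43,\ 0,\ \frac4{15}\Big). \tag{A.3}$$

Thus Theorem 1 applies with probability tending to 1, and

$$\delta\xrightarrow{P}0,\qquad \frac{S_2}{S_0}\xrightarrow{P}\frac15,\qquad B^2S_2=\frac{15\sigma^2(x)}4\cdot\frac{S_2}{nhf_X(x)}\xrightarrow{P}\sigma^2(x).$$

The last limit and the continuity of $\sigma^2$ at $x$ give $\rho_\pm\to1$ in probability. Both ends of (4.4) are therefore $(B^2/5)(1+o_P(1))$. Because

$$\frac{B^2}5=\frac{C^2h^4}{20}=\frac34\,15^{-1/5}\left(\frac{\sqrt C\,\sigma^2(x)}{nf_X(x)}\right)^{4/5},$$

both assertions follow. ∎
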